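# A Short Proof of Corrected Dwell-time Conditions for Switched Nonlinear Systems with Memory Regressor Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the dwell-time theorem of Qureshi et al. (arXiv:2504.18457) for an agent that learns its model while GPS is available and predicts its state otherwise. The printed theorem is false, so a corrected version with the same two dwell-time formulas is proved. It assumes locally Lipschitz dynamics, a bounded disturbance, an initial error in a prescribed ball, a sliding gain that covers the current parameter error, and explicit inequalities on the gains and rates. The Lyapunov function then stays below its upper threshold if it starts there, and is at most its lower threshold whenever GPS is lost. The proof uses one derivative estimate and one first-exit time, with no nonsmooth stability theory and no induction over switches. Scalar examples show that none of the corrections can be dropped.

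## I. Introduction

An agent that loses GPS must navigate from a model, and model errors make its state estimate drift. A switched-systems design limits the drift by prescribing how long the agent must keep GPS and how long it may then go without it.

In [1], Chen et al. obtained such dwell-times for a known drift and a bounded disturbance. In [2], intermittent measurements are used to relax the dwell-time condition, and in [3] the framework is applied to field mapping. In [4], Qureshi et al. add unknown parameters, estimate them by memory regressor extension (MRE), and express the permitted GPS-denied time through the parameter error.

The main result, [4, Theorem 2], asserts that a quadratic Lyapunov function satisfies $V_l\le V\le V_u$ at all times. Its proof uses a set-valued derivative, a nonsmooth stability theorem, a generalized chain rule, the comparison lemma, an exit time for each GPS-denied interval, and an induction over cycles.

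That assertion cannot be proved as printed, because both inequalities can fail (Section VIII). Four corrections are made here.

1. The lower bound is replaced by $V\le V_l$ at each loss of GPS, which is the role this threshold has in [1].
2. The upper bound is claimed from the initial time only if it holds initially.
3. The rates in the dwell-time formulas must satisfy explicit inequalities.
4. The sliding gain must cover the parameter error throughout each GPS-available interval. The proof in [4] uses this property, but the gain defined there need not have it.

The contribution of this paper is a short, self-contained proof of the corrected theorem, valid for the largest range of rates that the class of systems allows. The two differential inequalities in the proof are those of [1], with the parameter error added to the disturbance. Integrating factors and first-exit arguments are textbook tools (see [5]). The simplification is that a single exit time handles both the local validity of the Lipschitz bounds and all the switches.

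## II. Problem Formulation

The agent is to follow a continuously differentiable trajectory $x_d$. Its dynamics are
$$\dot x=f(t,x)+Y(t,x)\theta+u+d(t,x),\tag{1}$$
where $x,u\in\mathbb R^n$, the functions $f$ and $Y$ are known, and $\theta\in\mathbb R^p$ is unknown. The first three assumptions are those of [4].

**Assumption 1.** Both $f$ and $Y$ are piecewise continuous in $t$ and vanish at $x=0$. On each compact set $\mathcal X$ they are Lipschitz in $x$, uniformly in $t$, with constants $L_f,L_y>0$. In particular, $\|Y\|\le\bar Y$ on $\mathcal X$ for some $\bar Y>0$.

**Assumption 2.** For all $t$ and $x$, $\|d(t,x)\|\le\bar d$.

**Assumption 3.** For all $t$, $\|x_d(t)\|\le\bar x_d$.

## III. Overview

Given estimates $\hat x$ and $\hat\theta$, define
$$e_1=x-\hat x,\qquad e_2=\hat x-x_d,\qquad \tilde\theta=\theta-\hat\theta .$$
Let $e=(e_1,e_2)$ and $V(t)=\frac12\|e(t)\|^2$.

Fix a compact set $\mathcal X$ and $\eta>0$ such that $\|e\|<\eta$ implies $x,\hat x\in\mathcal X$ at every time. By Assumption 3, the closed ball of radius $\bar x_d+\sqrt2\,\eta$ is one choice of $\mathcal X$. The constants $L_f,L_y,\bar Y$ refer to this set, and the thresholds satisfy
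$$0<V_l<V_u<\tfrac12\eta^2 .$$

GPS is available on $[t_\sigma^a,t_\sigma^u)$ and denied on $[t_\sigma^u,t_{\sigma+1}^a)$, for $\sigma=0,1,\dots$. These intervals have positive lengths $\Delta t_\sigma^a$ and $\Delta t_\sigma^u$. Statements about a solution refer to all times covered by these intervals at which it is defined.

## IV. Memory Regressor Extension

While GPS is available, an MRE scheme produces a vector $\mathcal U_\sigma$ and a symmetric matrix $\mathcal Y_\sigma$ such that
$$\mathcal U_\sigma=\mathcal Y_\sigma\theta+\Xi_\sigma,\qquad \|\Xi_\sigma\|\le k_\xi\bar d.\tag{2}$$

For example, integral concurrent learning [6] integrates (1) over $N$ windows of length $h$. This gives measured quantities $U_i$ and $Y_i=\int Y\,dt$ with $\|U_i-Y_i\theta\|\le h\bar d$. The sums
$$\mathcal U_\sigma=\sum_{i=1}^N\frac{Y_i^\top U_i}{1+\|Y_i\|^2},\qquad 
\mathcal Y_\sigma=\sum_{i=1}^N\frac{Y_i^\top Y_i}{1+\|Y_i\|^2}$$
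then satisfy (2) with $k_\xi=Nh/2$.

The following excitation condition is needed only along the solution under study.

**Assumption 4.** There are $\lambda_y>0$ and times $T_\sigma\in[t_\sigma^a,t_\sigma^u)$ such that $\lambda_{\min}(\mathcal Y_\sigma)\ge\lambda_y$ on $[T_\sigma,t_\sigma^u)$.

With $k_\theta>0$ and a symmetric positive definite matrix $\Gamma$, the update law of [4] is
$$\dot{\hat\theta}=\begin{cases}k_\theta\Gamma(\mathcal U_\sigma-\mathcal Y_\sigma\hat\theta),&t\in[T_\sigma,t_\sigma^u),\\ 0,&\text{otherwise.}\end{cases}\tag{3}$$

## V. Stability Analysis for the Update Law

The switching analysis needs only an upper bound on $\|\tilde\theta\|$. The standard estimate behind [4, Theorem 1] supplies one, and it is proved here for completeness.

Let $\tau(t)$ be the total time spent in the intervals $[T_\sigma,t_\sigma^u)$ up to time $t$. Let $\gamma_-$ and $\gamma_+$ be the least and greatest eigenvalues of $\Gamma$. Set $\mu=k_\theta\lambda_y\gamma_-$ and $r_\infty=k_\xi\bar d/\lambda_y$.

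**Theorem 1.** *If (2) and Assumption 4 hold and $\|\tilde\theta(t_0^a)\|\le r_0$, then under (3),*
$$\|\tilde\theta(t)\|^2\le\frac{\gamma_+}{\gamma_-}\Big(r_\infty^2+(r_0^2-r_\infty^2)\exp(-\mu\tau(t))\Big).\tag{4}$$

*Proof.* The function $W=\gamma_-\tilde\theta^\top\Gamma^{-1}\tilde\theta$ satisfies $\frac{\gamma_-}{\gamma_+}\|\tilde\theta\|^2\le W\le\|\tilde\theta\|^2$. While the update is active,
$$\dot W=-2k_\theta\gamma_-\tilde\theta^\top(\mathcal Y_\sigma\tilde\theta+\Xi_\sigma)\le-2\mu\|\tilde\theta\|^2+2\mu r_\infty\|\tilde\theta\|\le-\mu(W-r_\infty^2).$$
At other times, $W$ and $\tau$ are constant. Hence $(W-r_\infty^2)\exp(\mu\tau)$ is nonincreasing, which gives (4). ∎

## VI. Controller Design and Observer Update Laws

Let $\vartheta$ be any piecewise continuous function such that
$$\|\tilde\theta(t)\|\le\vartheta(t)\ \text{ for all }t,\qquad \vartheta\equiv\tilde\theta_\sigma\ \text{ on }[t_\sigma^u,t_{\sigma+1}^a),\tag{5}$$
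where each $\tilde\theta_\sigma$ is a constant. Under the hypotheses of Theorem 1, the square root of the right side of (4) is such a function. The design in [4] uses $\vartheta\equiv\tilde\theta_\sigma$ over the whole cycle, and is included whenever that constant bounds the error over the cycle.

Set $c(t)=\bar d+\bar Y\vartheta(t)$ and $c_\sigma=\bar d+\bar Y\tilde\theta_\sigma$. The observer and controller are
$$\begin{aligned}
\dot{\hat x}&=f(t,\hat x)+Y(t,\hat x)\hat\theta+u+v,\\
u&=\dot x_d-f(t,\hat x)-Y(t,\hat x)\hat\theta-k_2e_2-v,
\end{aligned}$$
where $v=k_1e_1+c\operatorname{sgn}(e_1)$ with GPS and $v=0$ without it. The gain matrices $k_1,k_2$ are positive definite, and $\lambda_1,\lambda_2$ denote the least eigenvalues of their symmetric parts. Subtraction gives
$$\dot e_1=g-v,\qquad \dot e_2=-k_2e_2,\tag{6}$$
where
$$g=f(t,x)-f(t,\hat x)+\big(Y(t,x)-Y(t,\hat x)\big)\theta+Y(t,\hat x)\tilde\theta+d .$$
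With $L=L_f+L_y\|\theta\|$, the triangle inequality yields
$$\|g\|\le L\|e_1\|+c\qquad\text{whenever }\|e\|<\eta.\tag{7}$$
In a design, $L$ may be replaced by any upper bound, such as $L_f+L_y(\|\hat\theta(t_0^a)\|+r_0)$.

A *solution* is a locally absolutely continuous trajectory that satisfies these equations almost everywhere. Each component $\operatorname{sgn}(0)$ may take any value in $[-1,1]$, and $d$ may be any signal of norm at most $\bar d$. This includes the Krasovskii solutions used in [4].

## VII. Stability Analysis for Switched Systems

Given positive constants $k_a,k_u,L_1$, which may depend on $\sigma$, define
$$\kappa=\min\{\lambda_1-L,\ \lambda_2\},\qquad b_\sigma=\frac{c_\sigma^2}{2L_1k_u}.$$
The dwell-time conditions of [4] are
$$\Delta t_\sigma^a\ge\frac1{k_a}\ln\frac{V(t_\sigma^a)}{V_l},\tag{8}$$
$$\Delta t_\sigma^u\le\frac1{k_u}\ln\frac{V_u+b_\sigma}{V(t_\sigma^u)+b_\sigma}.\tag{9}$$
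The term written $V(\Delta t^a_{\sigma-1})$ in [4, (41)] is read as $V(t_\sigma^u)$, following [4, (53)]. Condition (8) imposes nothing if $V(t_\sigma^a)=0$, and (9) imposes nothing if its denominator vanishes.

**Theorem 2.** *Suppose that Assumptions 1–3 and (5) hold, that $V_u<\frac12\eta^2$, and that*
$$\kappa\ge0,\qquad k_u\ge2L+L_1 .$$
*Consider any solution with $\|e(t_0^a)\|<\eta$ whose switching times satisfy (9).*

*(i) For all $t\ge t_0^u$, $V(t)\le V_u$. If $V(t_0^a)\le V_u$, the bound holds for all $t\ge t_0^a$.*

*(ii) If, in addition, $k_a\le2\kappa$ and (8) holds, then $V(t_\sigma^u)\le V_l$ for every $\sigma$.*

*Proof.* The function $V$ is locally absolutely continuous. By (6) and (7), at almost every time with $\|e\|<\eta$,
$$\dot V\le L\|e_1\|^2+c\|e_1\|-e_1^\top v-\lambda_2\|e_2\|^2 .$$
Fix $t$ such that $\|e\|<\eta$ on $[t_0^a,t)$.

*1) GPS available.* For every choice of $\operatorname{sgn}(0)$, we have $e_1^\top\operatorname{sgn}(e_1)=\|e_1\|_1\ge\|e_1\|$. Thus $e_1^\top v\ge\lambda_1\|e_1\|^2+c\|e_1\|$, and $\dot V\le-2\kappa V$. Integration gives
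$$V(t)\le V(t_\sigma^a)\exp\big(-2\kappa(t-t_\sigma^a)\big)\qquad\text{if }t\in(t_\sigma^a,t_\sigma^u].\tag{10}$$

*2) GPS denied.* Here $v=0$ and $c_\sigma\|e_1\|\le\frac{L_1}2\|e_1\|^2+\frac{c_\sigma^2}{2L_1}$, so $\dot V\le k_u(V+b_\sigma)$. Integration and (9) give
$$V(t)\le\big(V(t_\sigma^u)+b_\sigma\big)\exp\big(k_u(t-t_\sigma^u)\big)-b_\sigma\le V_u\qquad\text{if }t\in[t_\sigma^u,t_{\sigma+1}^a].\tag{11}$$

Suppose there were a first time $t$ with $V(t)=\frac12\eta^2$. Then either (10) would give $V(t)\le V(t_\sigma^a)<\frac12\eta^2$, or (11) would give $V(t)\le V_u<\frac12\eta^2$. So there is no such time, and (10) and (11) hold throughout.

Every GPS-available interval after the first begins at a time covered by (11), so (10) and (11) give (i). Evaluating (10) at $t_\sigma^u$ and using (8) gives
$$V(t_\sigma^u)\le V_l\exp\big(-(2\kappa-k_a)\Delta t_\sigma^a\big)\le V_l,\tag{12}$$
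which is (ii). ∎

The proof is now complete. The next section only explains why the statement differs from the printed one.

## VIII. Examples

The first two corrections are immediate. By (12), whenever $k_a<2\kappa$, every solution covered by (ii) violates the printed lower bound at every loss of GPS. Also, [4] admits initial errors with $V(t_0^a)>V_u$, and these violate the upper bound at once.

For the other corrections, take $n=p=1$ and
$$f=ax,\quad Y=x,\quad a>0,\quad\theta\ge0,\quad x_d\equiv2,\quad \mathcal X=[0,4],\quad\eta=1,\quad t_0^a=0.$$
Then $L_f=a$, $L_y=1$, $\bar Y=4$, and $L=a+\theta$.

One cycle suffices in each example. The data are recorded while $x\ge2$, so $Y_i\ge2h$ and Assumption 4 holds along the trajectory. Alternatively, a stack of disturbance-free data recorded in advance gives the same conclusions with excitation for all initial conditions.

In Examples 1–3, let $V_u=1/8$ and $\hat\theta(0)=\theta$, with $d=0$ when GPS is available and $d=\bar d$ otherwise. Then $\Xi_\sigma=0$ and $\tilde\theta\equiv0$, so we take $\vartheta\equiv0$. The estimation error obeys
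$$\dot e_1=\begin{cases}-(k_1-L)e_1-\bar d\operatorname{sgn}(e_1),&\text{with GPS},\\ Le_1+\bar d,&\text{without GPS.}\end{cases}$$

**Example 1 (the printed constants).** The statement in [4] leaves the rates to the user. Up to a sign misprint, its proof chooses
$$k_a=\tfrac12\min\{\lambda_1-L_f,\lambda_2\},\qquad L_1=L_f+L_y\tilde\theta_\sigma,\qquad k_u=\min\{\tfrac32L_1,\lambda_2\}.$$
For $a=1$, $\theta=\bar d=0$, $k_1=3$, and $k_2=2$, these values are $k_a=L_1=1$ and $k_u=3/2$.

Take $V_l=1/16$, $e(0)=(1/2,0)$, and equality in (8) and (9). First $\dot V=-4V$ for a time $\ln2$, and then $\dot V=2V$ for a time $\frac23\ln16$. Therefore
$$V(t_0^u)=\tfrac1{128}<V_l,\qquad V(t_1^a)=16^{1/3}\,V_u>V_u .$$
Both printed inequalities fail, although both hold initially.

**Example 2 (necessity of $k_a\le2\kappa$).** Let $k_a>2\kappa$ and $\bar d=0$. Start with error $1/2$ in a coordinate that attains the minimum defining $\kappa$, and zero in the other. Then $\dot V=-2\kappa V$ with GPS, and equality in (8) gives
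$$V(t_0^u)=V_u\,(V_l/V_u)^{2\kappa/k_a}>V_l .$$

**Example 3 (necessity of $k_u\ge2L+L_1$).** Let $0<k_u<2L+L_1$, $k_1>L$, and $\bar d=L_1/2$. Without GPS, at $e=(1/2,0)$,
$$\dot V-k_u(V+b_0)=\tfrac18(2L+L_1-k_u)>0 .$$
By continuity, the left side is positive for $e_2=0$ and $e_1\in[\frac12-\varepsilon,\frac12]$, for some $\varepsilon\in(0,\frac12)$.

Start at $e(0)=(1/2,0)$ and take equality in (8) and (9). Choose $V_l$ so close to $V_u$ that $e_1(t_0^u)\in[\frac12-\varepsilon,\frac12)$. After GPS is lost, $e_1$ increases strictly, and $\ln(V+b_0)$ grows at a rate above $k_u$ until $V=V_u$. Thus $V$ reaches $V_u$ strictly before the permitted time ends, and then exceeds it.

**Example 4 (the sliding gain).** In [4], the gain is built from the final error $\tilde\theta_\sigma=\|\tilde\theta(t_\sigma^u)\|$. Take
$$a=1,\quad\theta=\bar d=0,\quad k_1=3,\quad\hat\theta(0)=-\tfrac12,\quad T_0=1,\quad\vartheta\equiv\tfrac1{16},$$
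with $e(0)=(1/4,0)$ and $V_u=V(0)=1/32$.

Keep the stack fixed after $T_0$, so that $\tilde\theta$ decays exponentially from $1/2$. Let $t_0^u$ be the time at which it equals $1/16$. The gain is then exactly that of [4], and (8) holds for $V_l$ close enough to $V_u$. On $[0,1]$, however, $\dot e_1=\frac34-2e_1>0$, so $V$ exceeds $V_u$ immediately, whatever the rates.

## IX. Discussion

Two observations account for the brevity of the proof. First, $V$ is a smooth function of $e$, and $e_1^\top\operatorname{sgn}(e_1)$ is single-valued, so ordinary differentiation almost everywhere covers the sliding mode. Second, neither mode can be the first to reach the level $\frac12\eta^2$, so no induction over cycles is needed.

For $L_1=1$, the extreme rates $k_a=2\kappa$ and $k_u=2L+1$ are those of [1]. The argument there treats a known model and uses one Lipschitz constant throughout, without checking that the trajectory stays where that constant is valid. The exit-time step supplies this check.

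The benefit of learning identified in [4] survives the corrections. Under Theorem 2(ii), condition (9) always permits the duration
$$\frac1{k_u}\ln\Big(1+\frac{V_u-V_l}{V_l+b_\sigma}\Big).$$
Suppose that $k_u$ and $L_1$ are fixed, that $\vartheta$ is taken from (4), and that $r_0>r_\infty$. Then $b_\sigma$ decreases strictly with $\sigma$, so this guaranteed duration increases from each cycle to the next.

## X. Conclusion

The two-sided bound printed in [4] is false, but its dwell-time formulas remain usable. With an admissible initial error, a valid parameter error bound, $k_a\le2\kappa$, and $k_u\ge2L+L_1$, they keep $V\le V_u$ and enforce $V\le V_l$ at every loss of GPS. One derivative estimate and one exit time prove this, and neither rate inequality can be weakened over the class of systems considered.
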